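# k-fold parities of concept classes and matrix rigidity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that the $k$-fold parities (symmetric differences) of a concept class have VC dimension $O(k)$ if and only if every $m\times n$ incidence matrix of the class, with repeated rows and columns allowed, can be brought to rank at most $\min(m,n)/2$ over $\mathbf F_2$ by changing $O(\max(m,n))$ entries. In particular, a class has this property exactly when its dual does.

Keywords: combinatorial problems, VC dimension, concept class, parity of concepts, matrix rigidity

## 1 Introduction

Combining $k$ concepts from a class of finite VC dimension by a fixed Boolean function gives VC dimension $O(k\log k)$ [3, 12]. For unions, the logarithm is necessary [9]. It appears already for a class of VC dimension 2, constructed by Eisenstat [8], and for halfspaces in $\mathbf R^4$ [5]. Eisenstat closes by asking when the dimension of a Boolean combination grows only as the sum of the dimensions of its parts, a question also studied by Johnson [13].

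We answer this question for parity. Dvir and Moran [7] and Cambie, Girão and Kang [4] bounded the size of a class in terms of the VC dimension of its parities, but we know of no earlier characterization of linear growth. There is one evident cause of it. Suppose that on any $n$ points, every concept differs in $O(1)$ places from a vector in one subspace of $\mathbf F_2^n$ of dimension $n/2$. Then there are too few parities of $k$ concepts to shatter more than $O(k)$ points. Intervals are an example, as one sees by rounding their endpoints. By Haussler's packing theorem [11], so is every class with a linear shatter function. In Valiant's terminology [20], the incidence matrices of these classes are not *rigid*.

Our main result is that this is the only cause, provided that the $O(1)$ changes per concept are counted on average. It follows that linear growth of parities passes between a class and its dual, and that it forces linear growth of unions and intersections. We also deduce that classes of bounded hereditary discrepancy have nonrigid incidence matrices over $\mathbf F_2$.

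The easy direction is a count in the spirit of the arguments that derive rigidity from good codes [10] or from data structure lower bounds [6]. The difficulty in the converse is that a subspace must be produced from a bound on the number of sums. We use entropy to find many small sets of rows of low rank, and a sharp threshold argument to show that most columns fit all of these sets at once. Lemma 4 adapts a sampling argument of Bateman and Katz [1] and Bloom [2]. The main outside tool is the small-set expansion theorem of Keevash, Lifshitz, Long and Minzer [15].

## 2 Definitions

A *class* $\mathcal C$ on a set $X$ of points is a nonempty family of subsets of $X$, called *concepts*. It *shatters* $Y\subseteq X$ if every subset of $Y$ has the form $C\cap Y$ with $C\in\mathcal C$. The supremum of the sizes of shattered sets is $\mathrm{VCdim}(\mathcal C)$. We identify concepts with vectors in $\mathbf F_2^X$. The *$k$-fold parity* $\mathcal C^{k\oplus}$ consists of all sums of at most $k$ concepts. The *dual* class $\mathcal C^*$ has point set $\mathcal C$ and a concept $\{C:x\in C\}$ for each $x\in X$.

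An $m\times n$ *incidence matrix* of $\mathcal C$ is obtained by choosing concepts $C_1,\dots,C_m$ and points $x_1,\dots,x_n$, with repetitions allowed, and putting a 1 in position $(i,j)$ when $x_j\in C_i$. The incidence matrices of $\mathcal C^*$ are the transposes of those of $\mathcal C$. Ranks are over $\mathbf F_2$ and distances are Hamming distances.

For a positive integer $K$, a matrix is *$K$-tame* if, for every $k\ge1$, the sums of at most $k$ rows shatter no set of more than $Kk$ columns. Submatrices inherit this property. We have $\mathrm{VCdim}(\mathcal C^{k\oplus})=O(k)$ exactly when, for some $K$, all incidence matrices of $\mathcal C$ are $K$-tame.

A *$p$-random* set $S\subseteq[m]$ contains each element independently with probability $p$. We write $S_a$ for the indicator of $a\in S$. Logarithms are natural, $H$ is entropy, and $I(\cdot\,;\cdot)$ is mutual information. The relative entropy $\mathrm{KL}(q\|q')$ of bits with means $q,q'$ is nonnegative and at least $q(\log(q/q')-1)$. Hence for $\Lambda>e$,

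$$q\cdot\mathbf 1[q>\Lambda q']\le \frac{\mathrm{KL}(q\|q')}{\log\Lambda-1}.\tag{1}$$

We use three known results.

**Sauer's lemma** [19]. A class of VC dimension at most $d$ on $n$ points has at most $\sum_{i\le d}\binom ni$ concepts. This sum is at most $\lambda^{-d}e^{\lambda n}$ for every $0<\lambda\le1$.

**The net theorem** [3, 12], in a weak form. There is an absolute constant $c_0\ge1$ such that, for a class of VC dimension at most $d\ge1$ on a finite set and $0<\varepsilon<1$, some set of at most $c_0d/\varepsilon^2$ points meets every concept that contains at least an $\varepsilon$ fraction of the points.

**Small-set expansion** [15]. For every $\gamma>0$ there are $r\ge1$ and $0<\beta\le1$ such that the following holds for all $m$ and all $0<p\le1/4$. Let $S\subseteq[m]$ be $p$-random, and let $f$ be a nonzero $\{0,1\}$-valued function of $S$ with $p$-biased Fourier coefficients $\hat f(J)$. If the noise stability $\sum_J2^{-|J|}\hat f(J)^2$ is at least $\gamma\,\mathbf Ef$, then some set $J$ with $|J|\le r$ satisfies $\mathbf E[f\mid J\subseteq S]\ge\beta$.

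## 3 Characterization

**Theorem 1.** *For every class $\mathcal C$, the following are equivalent.*

(a) $\mathrm{VCdim}(\mathcal C^{k\oplus})=O(k)$.

(b) $\mathrm{VCdim}((\mathcal C^*)^{k\oplus})=O(k)$.

(c) *There is an $s$ such that every $m\times n$ incidence matrix of $\mathcal C$ can be brought to rank at most $\min(m,n)/2$ by changing at most $s\max(m,n)$ entries.*

(d) *There is a $c$ such that for all $0<\eta\le1/2$, every $m\times n$ incidence matrix of $\mathcal C$ can be brought to rank at most $\eta\min(m,n)$ by changing at most $\eta^{-c}\max(m,n)$ entries.*

The core of the proof is the next statement. Its hypothesis concerns rows, while its conclusion approximates columns. This exchange is the source of the duality in the theorem.

**Proposition 2.** *For every $K$ there is a $c$ such that for all $0<\eta\le1/2$, every $K$-tame $m\times n$ matrix can be brought to rank at most $\eta m$ by changing at most $\eta^{-c}n$ entries.*

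After four preparatory lemmas, we build a subspace that approximates most columns on a constant fraction of the rows. We then assemble such subspaces into one.

### 3.1 Framework

The first lemma is the easy direction.

**Lemma 3.** *If every $m\times n$ incidence matrix of $\mathcal C$ can be brought to rank at most $n/2$ by changing at most $s\max(m,n)$ entries, then $\mathrm{VCdim}(\mathcal C^{k\oplus})\le 8(1+4sk)$.*

*Proof.* Suppose that $\mathcal C^{k\oplus}$ shatters $n\ge1$ points. For each subset of these points, list at most $k$ concepts whose sum cuts it out. Together the lists give an incidence matrix with $\max(m,n)\le k2^n$. When we reduce its rank, at least half of the lists receive at most $2sk$ changes. The corresponding subsets lie within distance $2sk$ of the new row space. Thus

$$2^{n-1}\le2^{n/2}\sum_{i\le2sk}\binom ni\le 2^{n/2}4^{2sk}e^{n/4}.$$

The bound follows because $e^{1/4}<2^{3/8}$. □

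The second lemma finds a subspace. If a random set has a fixed sum and its elements are not too dependent, then many of them lie in a small common span.

**Lemma 4.** *Let $v_1,\dots,v_m$ be vectors over $\mathbf F_2$, and let $S\subseteq[m]$ be a random set such that $\sum_{a\in S}v_a$ always equals one vector $\sigma$. Put $q_a=\Pr[a\in S]$. Suppose that $k\ge1$, $\kappa>0$, and*

$$k/2\le\sum_aq_a\le2k,\qquad \sum_aH(S_a)-H(S)\le4\kappa k.$$

*Then, with $t=e^{8\kappa+4}$, some subspace $V$ of dimension at most $9tk$ satisfies $\sum_{a:v_a\in V}q_a\ge k/t$.*

*Proof.* Put $\mu=\sum_aq_a$. Let $\Phi$ be the sum of $\prod_{a\in J}tq_a$ over all sets $J$ with $\sum_{a\in J}v_a=\sigma$. By Jensen's inequality and the bound $H(S_a)\ge-q_a\log q_a$,

$$\log\Phi\ge H(S)+\sum_aq_a\log(tq_a)\ge\mu\log t-4\kappa k\ge2k.$$

Suppose that no subspace is as claimed. Let $\ell$ be Poisson with mean $t\mu$, and draw $\ell$ independent indices, each equal to $a$ with probability $q_a/\mu$. The numbers of occurrences of the different indices are independent and have means $tq_a$. So the expected number of subsequences whose vectors sum to $\sigma$ is at least $\Phi$.

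The number of such subsequences is at most $2^\nu$, where $\nu$ counts the terms whose vector lies in the span of the earlier vectors. By our supposition, each of the first $\lfloor 9tk\rfloor$ terms lies in that span with conditional probability at most $k/(t\mu)$. Treating the cases $\ell\le9tk$ and $\ell>9tk$ separately gives

$$\Phi\le\mathbf E\Big(1+\frac{k}{t\mu}\Big)^{\ell}+2^{-9tk}\,\mathbf E4^{\ell}=e^k+2^{-9tk}e^{3t\mu}\le e^k+1<e^{2k},$$

a contradiction. □

The third lemma covers most of an event that survives noise by a small monotone event.

**Lemma 5.** *For every $\gamma>0$ there are $r,\Gamma\ge1$ with the following property. Let $S,S'\subseteq[m]$ be independent and $p$-random, where $0<p\le1/4$. Let $\mathcal A,\mathcal B$ be families of sets such that $\Pr[A\triangle S'\in\mathcal B]\ge1/2$ for every $A\in\mathcal A$. Then there is a family $\mathcal J$ of sets of size at most $r$ such that*

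$$\sum_{J\in\mathcal J}p^{|J|}\le\Gamma\Pr[S\in\mathcal A]$$

*and*

$$\Pr[S\in\mathcal A\text{ and }S\text{ contains no member of }\mathcal J]\le\gamma\Pr[S\triangle S'\in\mathcal B].$$

*Proof.* Take $r,\beta$ from small-set expansion with parameter $\gamma/4$, and put $\Gamma=1/\beta$. We build $\mathcal J$ greedily from the empty family. Let $f$ indicate the members of $\mathcal A$ that contain no member of $\mathcal J$, and let $\alpha=\mathbf Ef(S)$. Suppose that $\alpha>\gamma\Pr[S\triangle S'\in\mathcal B]$.

The variable $\phi=\mathbf E[f(S)\mid S\triangle S']$ satisfies $\mathbf E[\phi\cdot\mathbf 1[S\triangle S'\in\mathcal B]]\ge\alpha/2$. By Cauchy–Schwarz, $\mathbf E\phi^2\ge\gamma\alpha/4$. Expanding $f$ gives $\mathbf E\phi^2=\sum_J\rho^{|J|}\hat f(J)^2$, where $\rho$ is the squared correlation of $S_a$ and $(S\triangle S')_a$. With $p'=2p(1-p)$,

$$\rho=\frac{1-2p'}{2(1-p')}\le\frac12.$$

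Small-set expansion therefore provides a set $J$ of size at most $r$ whose addition to $\mathcal J$ lowers $\alpha$ by at least $\beta p^{|J|}$. The process must stop, and the total decrease in $\alpha$ is at most $\Pr[S\in\mathcal A]$. □

The last lemma turns success with probability $1/2$ into approximate success with probability close to 1. It combines the Efron–Stein inequality with the Margulis–Russo formula, as is usual in threshold arguments (see [17]).

**Lemma 6.** *Let $f$ be a nonnegative nondecreasing function of finitely many bits, and suppose that flipping one bit changes $f$ by at most $D$. For $1\le u\le2$, let $\Pr_u$ make the bits independent with means $up_i$, where $p_i\le1/2$. If $\Pr_2[f=0]\ge1/2$, then $\Pr_1[f\ge s]\le4D/s$ for every $s>0$.*

*Proof.* Let $g=\min(f,s)$, and let $\partial_ig\in[0,D]$ be its increment in bit $i$. By monotonicity, $\Pr_u[g=0]\ge1/2$ and $\Pr_u[g=s]\ge\Pr_1[f\ge s]$. Hence

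$$\frac{s^2}{2}\Pr\nolimits_1[f\ge s]\le\mathrm{Var}_u\,g\le\sum_iup_i\,\mathbf E_u(\partial_ig)^2\le2D\sum_ip_i\,\mathbf E_u\partial_ig=2D\,\frac{d}{du}\mathbf E_ug.$$

Integrate over $1\le u\le2$ and use $0\le g\le s$. □

### 3.2 Component subspaces

**Lemma 7.** *For every $K$ there are $\delta>0$ and $c$ such that the following holds for all $0<\zeta\le1/2$. Every $K$-tame matrix with $m$ rows has a set $Z$ of at least $\delta m/16$ rows and a subspace $U\subseteq\mathbf F_2^Z$ of dimension at most $\zeta m$ such that all but at most a $\zeta$ fraction of the columns, restricted to $Z$, lie within distance $\zeta^{-c}$ of $U$.*

An example explains the plan. Suppose that the rows are the edges of a dense graph whose vertices are the columns. The sum of a few random edges reveals their endpoints, but not how the endpoints are paired. The conditional distribution of the edges is therefore spread over a dense subgraph, which is a large set of rows of small rank. We find such sets in every tame matrix and cover many rows with them.

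*Proof.* The following constants depend only on $K$:

$$\kappa=27K,\qquad t=e^{8\kappa+4},\qquad\delta=\frac1{2t},\qquad\Lambda=e^{1+16\kappa/\delta},\qquad\gamma=\frac{\delta}{32\Lambda}.$$

Take $r,\Gamma$ from Lemma 5 for this $\gamma$. Put $B=160/(\delta^2\zeta)$ and $\varepsilon=\delta\zeta/106$. Let $R=3^\ell$ be the least power of 3 that is at least $2^{r+2}c_0K\Gamma B/\varepsilon^3$, and put

$$p_0=\frac1{6BR^{1+32K/\delta}},\qquad k_0=p_0m.$$

Each of $B$, $1/\varepsilon$, $R$ and $1/p_0$ is at most $\zeta^{-O(1)}$, where implied constants depend only on $K$. If $k_0<16$, then $m\le\zeta^{-O(1)}$, and we may take all rows and $U=\{0\}$. So assume that $k_0\ge16$.

*Step 1: a set of columns that predicts the others.* Let $L=\lceil2^{r+1}\Gamma BRk_0/\varepsilon\rceil$. Apply the net theorem to the sums of at most $L$ rows. It gives a set $T$ of at most $c_0KL/\varepsilon^2\le R^2k_0$ columns such that any of these sums that vanishes on $T$ is nonzero on less than an $\varepsilon$ fraction of all columns.

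Let $W\subseteq\mathbf F_2^m$ be the span of the columns in $T$. For a column $x$ and a set $E$ of rows, let $f_x(E)$ be the distance from $x|_E$ to $W|_E$. Adding a row to $E$ increases $f_x(E)$ by 0 or 1. Moreover,

$$\text{if }|E|\le L,\text{ then }f_x(E)>0\text{ for at most a }2\varepsilon\text{ fraction of the columns }x.\tag{2}$$

Indeed, the subsets of $E$ whose rows sum to zero on $T$ form the orthogonal complement of $W|_E$. If $f_x(E)>0$, then exactly half of these subsets have a sum that is nonzero at $x$. Averaging over the subsets proves (2).

*Step 2: a density at which entropy is nearly additive.* Let $v_a$ be row $a$ restricted to $T$. For $0\le j\le\ell$, let $p_j$ be the probability that $3^j$ independent bits of mean $p_0$ have an odd sum. Then $p_j\ge p_0$ and $3^jp_0/2\le p_j\le3^jp_0$, because $2Rp_0\le1$. Let $h_j$ be the entropy of $\sum_{a\in S}v_a$ for a $p_j$-random set $S$.

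By Sauer's lemma with $\lambda=R^{-2}$, the sums of at most $i$ rows take at most $R^{2Ki}e^{k_0}$ values on $T$. Also $H(|S|)\le1+\log(1+p_jm)\le p_jm$. Conditioning on $|S|$, we obtain

$$h_j\le p_jm+2Kp_jm\log R+k_0\le4Kp_jm\log R.\tag{3}$$

The sum $\sum_{j<\ell}3^{-j-1}(3h_j-h_{j+1})$ telescopes to at most $h_0$. So for some $j<\ell$,

$$3h_j-h_{j+1}\le3^{j+1}h_0/\ell\le(24\log3)Kp_jm\le\kappa p_jm.$$

Fix this $j$, and write $p=p_j$ and $k=pm$. Note that $16\le k\le Rk_0$ and $p\le1/(6B)$.

Let $S,S',S''$ be independent $p$-random sets, and let $\Sigma,\Sigma',\Sigma''$ be the corresponding sums of the $v_a$. Put

$$I_1=\sum_aI(S_a;\Sigma),\qquad I_2=\sum_aI(S_a;\Sigma+\Sigma').$$

Data processing and the independence of the $S_a$ give $I_2\le I_1\le h_j$.

For a lower bound, add the terms $S''_av_a$ to $\Sigma+\Sigma'$ one at a time. Independent random vectors $Y_1,Y_2,Y_3$ satisfy the Kaimanovich–Vershik inequality [14]

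$$H(Y_1+Y_2+Y_3)-H(Y_1+Y_2)\le H(Y_1+Y_3)-H(Y_1).$$

Take $Y_1=\sum_{b\ne a}S_bv_b+\Sigma'$, $Y_2=S_av_a+\sum_{b<a}S''_bv_b$ and $Y_3=S''_av_a$. The right side is then $I(S_a;\Sigma+\Sigma')$. Summing over $a$ gives $I_2\ge h_{j+1}-H(\Sigma+\Sigma')\ge h_{j+1}-2h_j$. Therefore

$$h_j-I_1\le\kappa k,\qquad I_1-I_2\le\kappa k.\tag{4}$$

*Step 3: a random subspace.* Define the random variables

$$q_a=\Pr[a\in S\mid\Sigma],\qquad q_a^+=\Pr[a\in S\mid\Sigma+\Sigma'].$$

Both have mean $p$. We apply Lemma 4 to the distribution of $S$ given $\Sigma=\sigma$. The quantity $\sum_aH(S_a\mid\Sigma=\sigma)-H(S\mid\Sigma=\sigma)$ is nonnegative and has mean $h_j-I_1$. By (4), it exceeds $4\kappa k$ with probability at most $1/4$. The variable $\sum_aq_a=\mathbf E[\,|S|\mid\Sigma]$ has mean $k$ and variance at most $k$, so it leaves $[k/2,2k]$ with probability at most $4/k\le1/4$.

Thus Lemma 4 applies with probability at least $1/2$. Let $V=V(\Sigma)$ be the resulting subspace, or $\{0\}$ when the lemma does not apply. Always $\dim V\le5k/\delta$.

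Define the *weight* of a collection $\mathcal P$ of pairs $(a,S)$ to be $\sum_a\mathbf E\big[q_a\mathbf 1[(a,S)\in\mathcal P]\big]$. The pairs with $v_a\in V$ have weight at least $k/(2t)=\delta k$. From them we discard three kinds of pairs, each of total weight at most $\delta k/8$.

- Pairs with $q_a<\delta p/8$. Here the bound is immediate.
- Pairs with $q_a>1/(2B)$. We have $\sum_a\mathbf E\,\mathrm{KL}(q_a\|p)=I_1\le4Kk\log R$ by (3), and $\log(1/(2Bp))-1\ge(32K/\delta)\log R$. So (1) gives the bound.
- Pairs with $\Pr[q_a>\Lambda q_a^+\mid S]>1/2$. We have $\sum_a\mathbf E\,\mathrm{KL}(q_a\|q_a^+)=I_1-I_2$. By (1) and (4), their weight is at most $2\kappa k/(\log\Lambda-1)=\delta k/8$.

Call the remaining pairs *retained*.

*Step 4: a monotone cover.* Let $\theta$ range over the integer powers of 2 in $(\delta p/16,\,1/(2B)]$. Let $\mathcal A_{a,\theta}$ consist of the sets $S$ for which $(a,S)$ is retained and $\theta\le q_a<2\theta$. Let $\mathcal B_{a,\theta}$ consist of the values of $S\triangle S'$ for which $q_a^+\ge\theta/\Lambda$. By the third discarding rule, Lemma 5 applies to these two families and yields a family $\mathcal J_{a,\theta}$.

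Call $(a,\theta,J)$ a *witness* if $J\in\mathcal J_{a,\theta}$. Since $\sum_\theta\theta\Pr[S\in\mathcal A_{a,\theta}]\le\mathbf Eq_a=p$,

$$\sum_{\text{witnesses }(a,\theta,J)}\theta\,p^{|J|}\le\Gamma k.\tag{5}$$

Call $(a,S)$ *covered* if some witness $(a,\theta,J)$ has $S\in\mathcal A_{a,\theta}$ and $J\subseteq S$. The retained pairs that are not covered have weight at most

$$\sum_a\sum_\theta2\theta\gamma\Pr[\Lambda q_a^+\ge\theta]\le4\gamma\Lambda\sum_a\mathbf Eq_a^+=\delta k/8.$$

Hence the covered pairs have weight at least $\delta k/2$.

Introduce further independent bits $Y_{a,\theta}$ of mean $B\theta\le1/2$. Let $E$ be the set of rows $a$ that have a witness $(a,\theta,J)$ with $Y_{a,\theta}=1$ and $J\subseteq S$. Let $F\subseteq E$ be the set of rows that have such a witness for which also $S\in\mathcal A_{a,\theta}$.

The set $E$ is a nondecreasing function of the bits $S_b$ and $Y_{a,\theta}$. The set $F$ need not be, but all of its rows satisfy $v_a\in V$. Since row rank equals column rank,

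$$\dim W|_F\le5k/\delta.\tag{6}$$

*Step 5: fixing the bits of high degree.* Put $D=1024r\Gamma/(\delta^3p^{r+2})$. Let $Q$ be the set of elements of $[m]$ that lie in $J$ for more than $D$ witnesses $(a,\theta,J)$. By (5) there are at most $16\Gamma m/(\delta p^r)$ witnesses, so $|Q|\le\delta^2p^2m/64$. We will fix the value of $\omega=S\cap Q$. After that, flipping any remaining bit changes $E$ by at most $D$ rows.

First we check that fixing $\omega$ leaves many rows available. Draw $\tilde S$ from the distribution of $S$ given $\Sigma$, conditionally independently of $S$. Then $\tilde S$ is $p$-random, and $\bar q_a=\mathbf E[q_a\mid\omega]$ equals $\Pr[a\in\tilde S\mid\omega]$. The bits of $\tilde S$ are independent, so $\sum_aI(\tilde S_a;\omega)\le H(\omega)\le|Q|$. Pinsker's inequality and Cauchy–Schwarz give

$$\sum_a\mathbf E|\bar q_a-p|\le\sqrt{m|Q|}\le\delta k/8.$$

Let $g_a=\mathbf E\big[q_a\mathbf 1[(a,S)\text{ is covered}]\mid\omega\big]$, which is at most $\bar q_a$. Let $Z_\omega=\{a:g_a\ge\delta p/8\}$. Then

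$$\delta k/2\le\mathbf E\sum_ag_a\le\delta k/8+p\,\mathbf E|Z_\omega|+\delta k/8.$$

Hence $\mathbf E|Z_\omega|\ge\delta m/4$, and $|Z_\omega|\ge\delta m/8$ with probability at least $\delta/8$. Every $a\in Z_\omega$ satisfies

$$\Pr[a\in F\mid\omega]\ge Bg_a/2\ge B\delta p/16.\tag{7}$$

Next consider the *doubled* experiment, in which the means of all bits $Y_{a,\theta}$ and of all bits $S_b$ with $b\notin Q$ are doubled. The witnesses stay the same. In this experiment (5) gives $\mathbf E|E|\le2^{r+1}B\Gamma k\le\varepsilon L$. By Markov's inequality and (2), a uniformly random column $x$ has $f_x(E)>0$ with probability at most $3\varepsilon$.

Call $x$ *good* for $\omega$ if, in the doubled experiment, $\Pr[f_x(E)=0\mid\omega]\ge1/2$. The expected fraction of columns that are not good is at most $6\varepsilon$. This fraction exceeds $96\varepsilon/\delta$ with probability at most $\delta/16$. We can therefore fix $\omega$ so that $|Z_\omega|\ge\delta m/8$ and at most a $96\varepsilon/\delta$ fraction of the columns are not good.

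Return to the original means, with this $\omega$ fixed. Lemma 6 shows that every good column satisfies

$$\Pr[f_x(E)\ge s\mid\omega]\le4D/s\qquad\text{for all }s>0.\tag{8}$$

*Step 6: covering the rows.* Put $M=\lceil16/(B\delta p)\rceil\le32/(B\delta p)$ and $s=4DM/\varepsilon$. Take $M$ independent samples $(E_i,F_i)$ of $(E,F)$ given $\omega$.

By (7), each row of $Z_\omega$ lies in some $F_i$ with probability at least $1-1/e>0.6$. So with probability at least $0.2$, the set $Z=\bigcup_iF_i$ contains at least half of $Z_\omega$. By (8), each good column has $f_x(E_i)\ge s$ for some $i$ with probability at most $\varepsilon$. So with probability at least $0.9$, the good columns for which this happens make up at most a $10\varepsilon$ fraction of all columns. Fix an outcome in which both events occur. Then $|Z|\ge\delta m/16$.

Partition $Z$ into sets $Z_i\subseteq F_i$, and let $U=\bigoplus_iW|_{Z_i}$. By (6),

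$$\dim U\le5Mk/\delta\le160m/(B\delta^2)=\zeta m.$$

Apart from a fraction of at most $96\varepsilon/\delta+10\varepsilon\le\zeta$, every column has $f_x(Z_i)\le f_x(E_i)<s$ for all $i$. Its restriction to $Z$ is then within distance $Ms$ of $U$. Finally, $Ms\le\zeta^{-O(1)}$, because $p\ge p_0$ and $r$ depends only on $K$. □

### 3.3 Assembly

*Proof of Proposition 2.* Put $u=\lceil(16/\delta)\log(2/\eta)\rceil$ and $\zeta=\eta/(2u)$. Apply Lemma 7 up to $u$ times, each time to the rows not yet taken. At most $\eta m/2$ rows remain. Form the direct sum of the subspaces obtained and the full space on the remaining rows. It has dimension at most $\eta m$. At least half of the columns lie within distance $u\zeta^{-c}\le\eta^{-c'}$ of it, where $c'$ depends only on $K$.

Now repeat this construction in rounds $j=1,2,\dots$. In round $j$, use the parameter $\eta/(2j^2)$ and only the columns not yet approximated, of which there are at most $2^{1-j}n$. The process ends after finitely many rounds, and the sum of all the subspaces has dimension at most $\eta m$. Replacing each column by its approximation changes at most

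$$n\sum_{j\ge1}2^{1-j}(2j^2/\eta)^{c'}\le\eta^{-c''}n$$

entries, where $c''$ depends only on $K$. □

*Proof of Theorem 1.* Assume (a). Apply Proposition 2 with $\eta=1/2$ to the incidence matrices of $\mathcal C$, and transpose. This gives the hypothesis of Lemma 3 for $\mathcal C^*$, so (b) holds. The same argument with rows and columns exchanged shows that (b) implies (a).

When both hold, there is a $K$ such that every incidence matrix of $\mathcal C$ and its transpose are $K$-tame. Applying Proposition 2 to whichever has fewer rows proves (d). Setting $\eta=1/2$ in (d) gives (c), and (c) implies (a) by Lemma 3. □

## 4 Unions and discrepancy

Theorem 1 lets a bound for parity control other Boolean combinations. Let $\mathcal C^{k,\mathrm{aff}}$ consist of all sets $\{x:(C_1(x),\dots,C_k(x))\in L\}$, where $C_1,\dots,C_k\in\mathcal C$ and $L$ is any affine subspace of $\mathbf F_2^k$.

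**Theorem 8.** *If $\mathrm{VCdim}(\mathcal C^{k\oplus})=O(k)$, then $\mathrm{VCdim}(\mathcal C^{k,\mathrm{aff}})=O(k)$. In particular, the $k$-fold unions and intersections of both $\mathcal C$ and $\mathcal C^*$ have VC dimension $O(k)$.*

*Proof.* Suppose that $\mathcal C^{k,\mathrm{aff}}$ shatters $n$ points. List $k$ concepts for each subset, as in Lemma 3, and apply (d) with $\eta=1/10$. For a constant $s$, at least half of the lists receive at most $2sk$ changes. Let $U$ be spanned by the new rows and the all-ones vector, so that $\dim U\le n/10+1$.

Each of the corresponding subsets is within distance $2sk$ of the common zero set of some vectors of $U$. View the points as linear functionals on $U$. A common zero set contains every point in its span, so it is determined by at most $\dim U$ of its points. Bounding both binomial sums with $\lambda=1/8$, we get

$$2^{n-1}\le8^{\,n/10+1+2sk}e^{n/4}\le2^{0.67n}\,8^{1+2sk}.$$

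Thus $n=O(k)$. Intersections and complements of unions belong to $\mathcal C^{k,\mathrm{aff}}$, and (b) transfers the conclusion to $\mathcal C^*$. □

Linear growth of unions does not imply linear growth of parities. In the class of [8], distinct concepts share at most one point. The class of their complements therefore has $k$-fold unions of VC dimension at most 2. Its $k$-fold intersections have VC dimension $\Omega(k\log k)$, so by Theorem 8 its parities do not grow linearly.

Theorem 1 can also be used to prove that matrices are not rigid. A class has *hereditary discrepancy* at most $\Delta$ if every finite set of points can be given signs $\pm1$ so that the signs in each concept sum to at most $\Delta$ in absolute value.

**Theorem 9.** *If $\mathcal C$ has hereditary discrepancy at most $\Delta$, then $\mathrm{VCdim}(\mathcal C^{k\oplus})\le2\pi e\Delta k$. Consequently, its incidence matrices satisfy condition* (d) *of Theorem 1.*

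*Proof.* We use the halving argument of Lovász, Spencer and Vesztergombi [16]. Suppose that a compact convex set $G\subseteq\mathbf R^n$, symmetric about the origin, meets every coset of $2\mathbf Z^n$ in $\mathbf Z^n$. Then $2^{-j}\mathbf Z^n\subseteq2^{1-j}\mathbf Z^n+2^{-j}G$ for all $j\ge1$. So the closed set $\mathbf Z^n+G$ contains all dyadic points, and $\mathrm{vol}(G)\ge1$.

Let $\mathcal C^{k\oplus}$ shatter $n\ge1$ points. Restrict the concepts to these points, view them as real vectors, and let $P$ be the convex hull of these vectors and their negatives. By shattering, the observation applies to $kP$. In particular, the polar body $P^\circ$ is compact. By the discrepancy bound, the observation also applies to $\Delta P^\circ$. Santaló's inequality [18] bounds $\mathrm{vol}(P)\,\mathrm{vol}(P^\circ)$ by the squared volume of the Euclidean unit ball, which is at most $(2\pi e/n)^n$. Hence $1\le(2\pi e\Delta k/n)^n$. □

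## 5 Discussion

The equivalence of (c) and (d) says that nonrigidity improves itself when it holds for all incidence matrices of a class. If the rank can always be halved with linearly many changes, then for every $\alpha>0$ there is a $\beta>0$ such that large $n\times n$ incidence matrices can be brought to rank $n^{1-\beta}$ with $n^{1+\alpha}$ changes. It matters that tameness constrains every subset of the columns. A random square matrix has few sums of $k$ rows, simply because it has few rows, and yet it is rigid [20].

Our exponent $c$ grows rapidly with $K$. We do not know whether $\eta^{-c}$ can be replaced by $O(1/\eta)$, which is the bound for intervals. Nor do we know whether, for matrices with many more rows than columns, the changes can be limited to $O(1)$ in every row rather than on average.

Majority and weighted majority votes are not covered by our results. A natural candidate for a characterization is rigidity over the reals. The first obstacle is (3): the VC dimension of votes bounds the number of sign patterns of sums of concepts, whereas our argument needs a bound on the number of sums themselves.
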